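# The price of de-biasing: exact variance bounds at every order of bias in sparse Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the bias of an estimator of one coefficient in a sparse model can be, and what a small bias costs in variance. We treat the Gaussian graphical model, and linear regression with Gaussian noise and Gaussian design. In both, the precision matrix is sparse, well conditioned and unknown. Let $n$ be the sample size, $p$ the dimension and $d$ the sparsity, and fix $k\ge1$. If the bias is uniformly smaller than $n^{-k/2}$ by a logarithmic factor, then at every sufficiently sparse interior parameter the variance is asymptotically at least the Cramér–Rao bound multiplied by
$$1+p/n+\dots+(p/n)^{k-1}.$$
For $d=o(\sqrt n/\log(np))$, a de-sparsified estimator of order $k$ attains this variance, with bias at most $d^kn^{-(k+1)/2}$ up to logarithms. When $d$ and $\log p$ are $n^{o(1)}$, the optimal variance is therefore a step function of the bias exponent. Under additional $\ell_1$-bounds and for $d^4\le\min(n,p)$, we locate the steps up to logarithms at the parameter where all variables are independent. Under the same conditions, and away from the steps, this factor also gives the exact asymptotic minimax risk over all estimators when many regression studies are combined.

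## 1. Introduction

Inference for a coordinate of a sparse parameter usually starts from a penalized estimator and corrects its bias. For the linear model this leads to the de-sparsified Lasso of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The correction is incomplete. With $n$ observations, $p$ covariates and sparsity $d$, the usual bound on what remains is of order $d\log p/n$.

Janková and van de Geer (2018) developed a Cramér–Rao theory for such estimators. Write $\Theta$ for the precision matrix of the covariates. Under sparsity conditions, they showed that an asymptotically unbiased estimator of $\beta_1$ has variance at least $(\Theta_{11}-o(1))/n$, and that the de-sparsified Lasso attains this value. They obtained parallel results for Gaussian graphical models.

The dimension does not appear in their bound. It does appear in the variance of least squares, which is exactly unbiased and has variance $\Theta_{11}/(n-p-1)$ when $p<n-1$. If $p=n/2$, the two variances differ by a factor of two, although both estimators have bias $o(n^{-1/2})$.

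Must one pay for removing the remaining bias? Can it be removed when $p>n$? What lies between the two estimators? Minimax rates do not settle these questions, because a bias below $n^{-1/2}$ is invisible in the risk. Such a bias does matter when estimates from several studies are combined, since averaging reduces the variance and need not reduce the bias. We answer the questions with exact constants for the variance.

## 2. Our contributions

Put
$$\gamma=p/n,\qquad V_k=1+\gamma+\dots+\gamma^{k-1}.$$
All results concern Gaussian observations with an unknown, well-conditioned covariance matrix.

Our first result is a lower bound. Suppose that the bias is uniformly below $n^{-k/2}$, by a logarithmic factor, over models in which $\beta$ and the columns of $\Theta$ are $d$-sparse. Then the variance is at least $(1-o(1))V_k\Theta_{11}/n$ at every interior parameter of sparsity at most $d/(k+2)$. No relation between $p$ and $n$ is needed.

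For $d=o(\sqrt n/\log(np))$ we give an estimator that attains this variance. If $d$ and $\log p$ are $n^{o(1)}$, its bias is at most $n^{-(k+1)/2+o(1)}$. In that case the optimal variance under the bias constraint $n^{-x/2}$, for non-integer $x>1$, is
$$(1+o(1))\,\frac{\Theta_{11}}n\sum_{j=0}^{\lfloor x\rfloor-1}\Big(\frac pn\Big)^j .$$
The first term is the bound of Janková and van de Geer. For $p/n$ bounded below one, the full series is the asymptotic variance of least squares. If $p=O(n)$, every polynomial order of bias can be reached with variance $O(1/n)$, even when $p>n$. If $p/n\to\infty$, only the first step has variance of that order.

We then let the sparsity grow polynomially. Under $\ell_1$-bounds on the parameters and for $d^4\le\min(n,p)$, the steps at $(\beta,\Theta)=(0,I)$ occur, up to logarithms, at the bias levels
$$\frac dn,\qquad\frac{d^{3/2}}{n^{3/2}},\qquad\frac{d^{5/2}}{n^{2}},\qquad\frac{d^{13/4}}{n^{5/2}},\qquad\frac{d^{17/4}}{n^{3}},\quad\dots$$
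If $\Theta$ is not assumed sparse and $p/n$ has a limit in $(0,1)$, a bias of order $n^{-1-\eta}$ already forces the variance of least squares at that point.

Finally, the factor $V_k$ governs a problem with no unbiasedness constraint. When the number of studies lies between two corresponding thresholds, it gives the exact asymptotic minimax risk for the average of their coefficients. For $p=O(n)$ it does so even if the studies are known to share one coefficient.

## 3. Relation to prior work

The closest work is Janková and van de Geer (2018). Their notion of unbiasedness involves a rate $m_n$, but the bias is controlled on a neighbourhood of radius proportional to $m_n^{-1/2}$. In effect this constrains one derivative of the bias, which corresponds to $k=1$ here. Van de Geer (2019) and Bellec and Zhang (2022) extend the first-order theory to non-sparse directions and larger sparsity. Minimax results are given by Ren et al. (2015) and Cai and Guo (2017), and for dense proportional models by Lu (2026).

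Variance bounds from higher derivatives and from signed measures go back to Bhattacharyya (1946) and Barankin (1949). Ben-Haim and Eldar (2010) and Jung et al. (2014) study bounds for sparse models with a known design and a prescribed bias function. Derumigny and Schmidt-Hieber (2023) give general lower bounds for bias–variance trade-offs. Here only the size of the bias is prescribed, and the additional variance comes from the unknown design distribution.

Our estimator is not a new type of construction. It is a higher-order influence function estimator in the sense of Robins et al. (2008), where variance terms of order $p^{j-1}/n^j$ already occur. Kong and Valiant (2018) use similar $U$-statistics. What we add is that each of these terms is unavoidable under sparsity, with its exact constant, and the bias level at which it becomes so. The second moment argument in Section 13 is in the style of those for planted subgraphs (Arias-Castro and Verzelen (2014)).

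Lee et al. (2017) and Battey et al. (2018) study averages of de-sparsified estimators, under upper limits on the number of samples averaged. Our problem with many studies is of the Neyman and Scott (1948) type. Li, Lindsay and Waterman (2003) use Bhattacharyya scores in such problems with low-dimensional nuisance parameters. The link between bias–variance trade-offs and mixture lower bounds for averages is developed by Polyanskiy and Wu (2019).

## 4. Organization of the paper

Section 5 fixes notation and Section 6 defines the parameter sets. Section 7 contains the results for the linear model and Section 8 those for graphical models. Section 9 lists what remains open. All proofs are in the supplement, Sections 10–14.

## 5. Notation

For a vector, $\|x\|_q$ is the $\ell_q$-norm and $\|x\|_0$ is the number of non-zero entries. The unit vectors are $e_j$, and $[x,y]=xy^T+yx^T$.

For a matrix $A$ with columns $A_j$, we write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry. We put $|||A|||_1=\max_j\|A_j\|_1$. The maximum of $|x^TAy|$ over unit vectors with at most $m$ non-zero entries is $\|A\|_{(m)}$. For a signed measure, $\|\nu\|$ is the total variation norm. For a random variable, $\|Z\|$ is the $L^2$-norm.

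Throughout, $n\to\infty$ and $p\to\infty$, and $L=\log(np)$. The sparsity $d$ may depend on $n$. The integer $k\ge1$ and the number $K>1$ are fixed, and constants in $\lesssim$ and $O(\cdot)$ may depend on them.

## 6. Uniform bounds on the bias

We use the parameter sets
$$\mathcal G(d,K)=\{\Theta=\Theta^T:\ \max_j\|\Theta_j\|_0\le d,\ K^{-1}I\preceq\Theta\preceq KI\},$$
$$\mathcal B(d,K)=\{(\beta,\Theta):\ \Theta\in\mathcal G(d,K),\ \|\beta\|_0\le d,\ \|\beta\|_2\le K\}.$$
The subsets $\mathcal G_1(d,K)$ and $\mathcal B_1(d,K)$ are obtained by also requiring that $|||\Theta|||_1$, $|||\Theta^{-1}|||_1$ and, in the second case, $\|\beta\|_1$ be at most $K$.

**Definition 1.** The bias of an estimator $T$ of $g(\theta)$ over a set $\mathcal S$ is
$$\operatorname{bias}(T;\mathcal S)=\sup_{\theta\in\mathcal S}|\mathbb E_\theta T-g(\theta)|.$$

The bias levels at which the variance jumps will be
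$$\tau_k=d^{\alpha_k}n^{-k/2},\qquad \alpha_k=k-2+2^{1-\lceil k/2\rceil}.$$
Thus $\alpha_1,\alpha_2,\alpha_3,\alpha_4$ equal $0,1,3/2,5/2$. For $d\le\sqrt n$, the sequence $\tau_k$ is non-increasing in $k$.

## 7. The linear model

The target is $\beta_1$. We use the following conditions.

**(A1)** $Y=X\beta+\epsilon$. The rows $X^{(i)}$ of the $n\times p$ matrix $X$ are independent $\mathcal N(0,\Theta^{-1})$, and $\epsilon\sim\mathcal N(0,I)$ is independent of $X$.

**(A2)** $d=o(\sqrt n/L)$.

### 7.1. Methodology

The vectors $w_i=(Y_i,X^{(i)})$, with coordinates $0,1,\dots,p$, are Gaussian with precision matrix
$$\Omega=\begin{pmatrix}1&-\beta^T\\-\beta&\Theta+\beta\beta^T\end{pmatrix}.$$
Under (A2), choose $\omega_n\to\infty$ with $\omega_n\le L$ and $dL\omega_n=o(\sqrt n)$. Let $\hat\Gamma$ be the average of $w_iw_i^T$ over the first $n_1=\lceil n/\omega_n\rceil$ observations, and put $\lambda=\sqrt{L/n_1}$.

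The initial estimator $(\tilde\beta,\tilde\Theta)$ is a measurably chosen element of the parameter set under consideration whose matrix $\tilde\Omega$ satisfies
$$\|\hat\Gamma\tilde\Omega-I\|_\infty\le C_0\lambda,\qquad \|\hat\Gamma-\tilde\Omega^{-1}\|_{(m)}\le C_0\lambda\sqrt m\quad(1\le m\le d^2).\tag{1}$$
Here $C_0$ is a sufficiently large constant depending on $k$ and $K$. If there is no such element, we take $\tilde\Omega=I$.

For vectors $\xi,\zeta$, define
$$U_k(\xi,\zeta)=\sum_{j=0}^k\operatorname{Ave}\ \xi^T(I-\tilde\Omega w_{i_1}w_{i_1}^T)\cdots(I-\tilde\Omega w_{i_j}w_{i_j}^T)\,\tilde\Omega\zeta .\tag{2}$$
The average is over ordered tuples of distinct indices larger than $n_1$. The de-sparsified estimator of order $k$ is
$$\hat b^{(k)}=\tilde\beta_1+U_k(e_0,\,-e_1-\tilde\beta_1e_0).$$
For $k=1$ this is the usual one-step correction,
$$\hat b^{(1)}=\tilde\beta_1+\frac1{n-n_1}\sum_{i>n_1}\tilde\Theta_1^TX^{(i)}\big(Y_i-\tilde\beta^TX^{(i)}\big).\tag{3}$$

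### 7.2. Main results

**Theorem 1.** *Assume (A1). Let $\theta_0=(\beta^0,\Theta^0)\in\mathcal B(d_0,K_0)$, where $(k+2)d_0\le d$ and $K_0<K$ is fixed. If*
$$\operatorname{bias}(T;\mathcal B(d,K))=o\big(n^{-k/2}L^{-k}\big),$$
*then*
$$\operatorname{var}_{\theta_0}(T)\ge(1-o(1))\,\frac{\Theta^0_{11}V_k}{n}.$$

The mechanism is easiest to see at $(0,I)$. A chain of $j$ correlations of size $n^{-1/2}$, leading from the first covariate to the response, contributes a term of order $n^{-j/2}$ to $\beta_1$. Each chain lies in a sparse model, so an estimator with smaller bias must account for it. There are about $p^{j-1}$ chains, and each costs variance $n^{-j}$.

The bound is attained, simultaneously at all parameters.

**Theorem 2.** *Assume (A1) and (A2). Then*
$$\operatorname{bias}(\hat b^{(k)};\mathcal B(d,K))\lesssim d^k\Big(\frac L{\sqrt n}\Big)^{k+1},$$
*and uniformly in $\theta\in\mathcal B(d,K)$,*
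$$\operatorname{var}_\theta(\hat b^{(k)})=(1+o(1))\,\frac{\Theta_{11}V_k}n .$$

The two theorems together give the following.

**Corollary 1.** *Assume (A1), $d=n^{o(1)}$ and $\log p=n^{o(1)}$. Fix $x\in(k,k+1)$ and let $\theta_0$ be as in Theorem 1. Then*
$$\inf\big\{\operatorname{var}_{\theta_0}(T):\ \operatorname{bias}(T;\mathcal B(d,K))\le n^{-x/2}\big\}=(1+o(1))\,\frac{\Theta^0_{11}V_k}n .$$

### 7.3. Main results for growing sparsity

When $d$ is a power of $n$, Theorems 1 and 2 leave polynomial gaps between the steps. We close them on $\mathcal B_1(d,K)$ at the point $(0,I)$.

**(A3)** $d\ge4$ and $d^{\,4-2^{2-\lfloor k/2\rfloor}}\le\min(n,p)$.

For $k=2,3$ the second requirement is $d^2\le\min(n,p)$. For every $k$ it follows from $d^4\le\min(n,p)$.

**Theorem 3.** *Assume (A1) and (A2).*

*(i) If (A3) holds and $\operatorname{bias}(T;\mathcal B_1(d,K))=o(\tau_k/L^k)$, then*
$$\operatorname{var}_{(0,I)}(T)\ge(1-o(1))V_k/n .$$

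*(ii) Let the initial estimator be chosen in $\mathcal B_1(d,K)$. Then $\hat b^{(k)}$ has the variance stated in Theorem 2, uniformly on this set, and*
$$\operatorname{bias}(\hat b^{(k)};\mathcal B_1(d,K))\lesssim\tau_{k+1}L^{k+1}.$$

The theorem also gives the smallest bias under a variance constraint. Suppose that $p/n$ is bounded away from zero and that (A3) holds for $k+1$. Then $V_{k+1}/V_k$ is bounded away from one. An estimator with variance at most $(1+o(1))V_k/n$ at $(0,I)$ must therefore have bias $\gtrsim\tau_{k+1}/L^{k+1}$. So $\hat b^{(k)}$ has the smallest possible bias for its variance, up to logarithms. For $k=1$, this says that an estimator attaining the Cramér–Rao bound cannot improve on the bias $d/n$ by more than logarithms.

### 7.4. Designs without sparsity

The intermediate steps depend on the sparsity of $\Theta$. Let $\mathcal D(K)$ be the set of $(\beta,\Theta)$ with $\|\beta\|_0\le1$, $\|\beta\|_2\le K$ and $K^{-1}I\preceq\Theta\preceq KI$.

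**Theorem 4.** *Assume (A1) and $p/n\to\gamma_0\in(0,\infty)$. If $\operatorname{bias}(T;\mathcal D(K))=O(n^{-1-\eta})$ for some fixed $\eta>0$, then*
$$\liminf_{n\to\infty}\,n\operatorname{var}_{(0,I)}(T)\ \ge\ \begin{cases}1/(1-\gamma_0),&\gamma_0<1,\\ \infty,&\gamma_0\ge1.\end{cases}$$

For $\gamma_0<1$, least squares attains the bound. At this level of bias, even knowing that $\beta$ has at most one non-zero entry does not reduce the asymptotic variance at $(0,I)$.

### 7.5. Bounds without unbiasedness

Consider $M$ independent studies, each satisfying (A1) with its own parameter in $\mathcal B_1(d,K)$. Let $\bar\beta_1$ and $\bar\Theta_{11}$ be the averages of $\beta_1$ and $\Theta_{11}$ over the studies. Estimators may use all the data in any way.

**Theorem 5.** *Assume (A2) and (A3). Put $r_n^2=V_k/(Mn)$, and suppose that*
$$\tau_{k+1}L^{k+1}=o(r_n),\qquad r_n=o(\tau_k/L^k).$$
*Then*
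$$\inf_T\ \sup_{\mathcal B_1(d,K)^M}\ \frac{\mathbb E(T-\bar\beta_1)^2}{\bar\Theta_{11}}=(1+o(1))\,\frac{V_k}{Mn},$$
*and the average of the $M$ estimators $\hat b^{(k)}$ attains this value. If $p=O(n)$, the same holds when the supremum is restricted to studies that share a common $\beta_1$.*

For example, let $p=2n$, $d\asymp n^{0.4}$ and $M\asymp n^x$ with $0.2<x<0.8$. The minimax risk for a common coefficient is then three times what the Cramér–Rao bound suggests.

### 7.6. Discussion of the conditions

In Theorem 1, the conditions $(k+2)d_0\le d$ and $K_0<K$ leave room to perturb $\theta_0$. They play the role of the assumption in Janková and van de Geer (2018) that the worst sub-direction stays in the model. The proof uses the bias only within Frobenius distance $O(n^{-1/2})$ of $\theta_0$.

The bias must be controlled as $\Theta$ varies. If $\Theta$ is known, then (3) with $\tilde\Theta=\Theta$ is exactly unbiased.

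For $p\ge n$, (A2) is the usual sparsity condition for de-biasing. The search in (1) is combinatorial. The proof of Theorem 2 uses only the column-wise error bounds (7), together with symmetry and bounded eigenvalues of $\tilde\Omega$. The proof of Theorem 3(ii) uses the second constraint in (1) at every scale.

## 8. Gaussian graphical models

We now observe only $X$, with independent rows $X^{(i)}\sim\mathcal N(0,\Theta^{-1})$, and estimate an entry $\Theta_{ab}$.

### 8.1. Methodology

Take $w_i=X^{(i)}$ and $\Omega=\Theta$ in (1) and (2), and put $\hat T^{(k)}_{ab}=U_k(e_a,e_b)$. For $k=1$ this is an entry of the de-sparsified matrix $2\tilde\Theta-\tilde\Theta\hat\Sigma\tilde\Theta$, where $\hat\Sigma$ is the Gram matrix of the second part of the sample.

### 8.2. Main results

The Cramér–Rao bound is multiplied by the same factor as in regression.

**Theorem 6.** *In the graphical model, Theorems 1 and 2 and Corollary 1 hold with $\mathcal B$, $\hat b^{(k)}$ and $\Theta_{11}$ replaced by $\mathcal G$, $\hat T^{(k)}_{ab}$ and $\Theta_{aa}\Theta_{bb}+\Theta_{ab}^2$. If $a\ne b$, so does Theorem 3, with $\mathcal G_1$ in place of $\mathcal B_1$ and the point $\Theta=I$ in place of $(0,I)$.*

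## 9. Conclusions

In both models the Cramér–Rao bound is the first term of a geometric series in $p/n$. The permitted bias and the sparsity decide how many terms must be paid. Sparsity does not reduce the size of a term once it is required.

*Limitations.* We have not determined the variance within logarithmic factors of a threshold. For polynomial sparsity, the thresholds are shown to be sharp only at the identity, on the $\ell_1$-bounded sets and under (A3). They may be different elsewhere.

*Extensions.* We do not know whether the bias in Theorem 3(ii) can be reached in polynomial time for $k\ge2$. Non-Gaussian designs and generalized linear models are also left open.

---

# Supplement: proofs

## 10. Preliminaries

We treat the two models together, so Theorem 6 is proved along with Theorems 1–3. The observations $w_i$ are $\mathcal N(0,\Gamma)$ with $\Gamma=\Omega^{-1}$. On $\mathcal B$ and $\mathcal G$, the matrix $\Omega$ has at most $2d+1$ non-zero entries per column, and its eigenvalues are bounded away from zero and infinity. On $\mathcal B_1$ and $\mathcal G_1$, the norms $|||\Omega|||_1$ and $|||\Gamma|||_1$ are bounded too.

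We write $g$ for the target. In the linear model, for $\xi=e_0$, $\zeta=-e_1-xe_0$ and any real $x$,
$$\xi^T\Omega\xi=1,\qquad\xi^T\Omega\zeta=\beta_1-x,\qquad\zeta^T\Omega\zeta=\Theta_{11}+(\beta_1-x)^2.\tag{4}$$

Let $z_1,\dots,z_n$ be independent standard Gaussian vectors of dimension $p$ or $p+1$, and let $W=\sum_iz_iz_i^T$. For a complex symmetric matrix $B$ with $\|B\|<1/2$, put
$$\Lambda_B=\exp\Big\{\frac n2\operatorname{tr}\log(I+B)-\frac12\operatorname{tr}(BW)\Big\}.$$
For real $B$, this is the likelihood ratio of the precision matrix $I+B$ against $I$. The map $B\mapsto\Lambda_B$ is holomorphic with values in $L^2$, and $\overline{\Lambda_B}=\Lambda_{\bar B}$. Gaussian integration gives $\mathbb E\Lambda_B=1$ and
$$\mathbb E\Lambda_B\Lambda_{B'}=\exp\Big\{\frac n2\operatorname{tr}\big[\log(I+B)+\log(I+B')-\log(I+B+B')\big]\Big\}.\tag{5}$$
The linear terms in the exponent cancel. Hence $\|\Lambda_B\|\le\exp(Cn\|B\|_F^2)$ when $\|B\|\le1/4$.

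For a function $F$ of $r$ variables, write $\partial F=\partial_1\cdots\partial_rF(0)$. The first lemma recovers this derivative from values of $F$.

**Lemma 1.** *Let $r\le k$, $h_1,\dots,h_r>0$ and $N=\lceil10kL\rceil$. There is a finitely supported signed measure $\mu$ on $\prod_i[-h_i,h_i]$, with $\|\mu\|\le N^r/\prod_ih_i$, such that $\int F\,d\mu=\partial F$ for all polynomials of degree at most $N$ in each variable. If $F$ takes values in a Hilbert space, is holomorphic near the polydisc $|t_i|\le2h_i$ and has norm at most $F^*$ there, then*
$$\Big\|\int F\,d\mu-\partial F\Big\|\lesssim\|\mu\|\,F^*(np)^{-6k}.$$

*Proof.* Bernstein's inequality gives $|f'(0)|\le N\sup_{[-1,1]}|f|$ for polynomials of degree at most $N$. By the Hahn–Banach and Carathéodory theorems, the functional $f\mapsto f'(0)$ on these polynomials is represented by a finitely supported measure of norm at most $N$. Let $\mu$ be the product of $r$ rescaled copies.

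In the variables $t_i/h_i$, Cauchy's estimate bounds each Taylor coefficient of $F$ of total degree $m$ by $F^*2^{-m}$. On the support of $\mu$, the terms of degree larger than $N$ in some variable therefore sum to $O(F^*2^{-N})$. Finally, $2^{-N}\le(np)^{-6k}$. $\square$

We write $:\!Q\!:$ for the Wick product of a homogeneous polynomial $Q$ in Gaussian variables. We use three standard facts (Janson (1997), Chapter 3).

- Wick products of different degrees are orthogonal.
- The inner product of two Wick monomials of equal degree is the sum, over bijections between their factors, of the products of the paired covariances.
- A Wick monomial is the sum, over partial pairings of its factors, of the monomials obtained by replacing each pair by minus its covariance.

**Lemma 2.** *Let $1\le j\le k$, let $u,v$ have bounded norms, and put $\sigma^2=\|u\|_2^2\|v\|_2^2+(u^Tv)^2$. Let $\Pi=\sum_{c=1}^pf_c\tilde f_c^{\,T}$ be an orthogonal projection of rank $p$.*

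*(a) The variable $S_j=\ :\!u^TW(\Pi W)^{j-1}v\!:$ satisfies $\mathbb ES_j^2=(\sigma^2+o(1))\,n^jp^{j-1}$.*

*(b) For $\mathbf c\in\{1,\dots,p\}^{j-1}$, let $A_1,\dots,A_j$ be $[u,f_{c_1}],[\tilde f_{c_1},f_{c_2}],\dots,[\tilde f_{c_{j-1}},v]$, with $A_1=[u,v]$ if $j=1$. Then, summing over permutations $\pi$,*
$$\sum_{\mathbf c}\sum_\pi u^TA_{\pi(1)}\cdots A_{\pi(j)}v=(\sigma^2+o(1))\,p^{j-1}.$$

*(c) Let $U$ be the average, over distinct $i_1,\dots,i_j\le n$, of*
$$u^TB_0(z_{i_1}z_{i_1}^T-I)B_1\cdots(z_{i_j}z_{i_j}^T-I)B_jv .$$
*Then $\mathbb EU^2\lesssim n^{-j}p^{j-1}\prod_r\|B_r\|^2$. If every $B_r=I$, then $\mathbb EU^2=(\sigma^2+o(1))\,n^{-j}p^{j-1}$.*

*Proof.* (a) Each monomial has $2j$ Gaussian factors arranged in a chain. Neighbouring factors are joined alternately by one of $j$ *row links*, meaning a shared observation index, and one of $j-1$ *column links*, meaning an entry of $\Pi$. The two ends carry $u$ and $v$.

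Superimpose two copies of the chain by a bijection and sum over all indices. The row links form at most $j$ cycles, each contributing a factor $n$. There are $j$ cycles exactly when the bijection preserves row links. The column links form two open strands, which contribute a bounded factor, and at most $j-1$ cycles, each contributing $\operatorname{tr}\Pi=p$. There are $j-1$ cycles exactly when the bijection preserves column links.

A bijection preserving both kinds of link is the identity or the reversal of the chain. These contribute $n^jp^{j-1}$ times $\|u\|_2^2\|v\|_2^2$ and $(u^Tv)^2$, respectively. Every other term is smaller by a factor $n$ or $p$.

(b) Choosing an order of the $A_r$, and one of the two summands of each, is the same as choosing a bijection that preserves row links. The count in (a) applies, without the factors $n$.

(c) Since $z_iz_i^T-I=\ :\!z_iz_i^T\!:$ and the indices are distinct, only bijections preserving row links occur. The second moment is their sum divided by $n(n-1)\cdots(n-j+1)$. Each column cycle is a trace, bounded by $p+1$ times the product of the norms of its matrices. When every $B_r=I$, the leading terms are those of (a). $\square$

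## 11. Proofs for Section 7.2: the lower bound

*Proof of Theorem 1.* In this proof $\Omega$, $\Gamma$ and $\Theta$ denote the values at $\theta_0$. In the graphical model take $\xi=e_a$ and $\zeta=e_b$. In the linear model take $\xi,\zeta$ as in (4) with $x=\beta_1^0$, and border $\Theta$ by a zero row and column with index $0$.

Put $u=\Omega^{1/2}\xi$, $v=\Omega^{1/2}\zeta$ and $z_i=\Omega^{1/2}w_i$. Then $\sigma^2$ in Lemma 2 is the Cramér–Rao constant of the model, and $\sigma^2\asymp1$. We may assume $\operatorname{var}_{\theta_0}(T)\le\sigma^2V_k/n$, since otherwise there is nothing to prove.

*Step 1: sparse submodels.* Let $f_c=\Gamma^{1/2}e_c$ and $\tilde f_c=\Gamma^{1/2}\Theta e_c$ for $1\le c\le p$. Then $\Pi=\Gamma^{1/2}\Theta\Gamma^{1/2}$. This equals $I$ in the graphical model and $I-uu^T$ in the linear model, so it is a projection of rank $p$.

For $j\le k$ and a tuple $\mathbf c$, take the matrices $A_r$ of Lemma 2(b). Consider the submodel in which $z_i$ has covariance $I+A(t)$, where $A(t)=\sum_rt_rA_r$.

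In the linear model we must keep the noise variance equal to one. There $u$ is a unit vector orthogonal to $v$ and to all $f_c$ and $\tilde f_c$. Thus $A(t)=t_1[u,f]+A'(t)$, with $f\perp u$ and $A'(t)u=0$. We add
$$t_1^2\,f^T(I+A'(t))^{-1}f\ uu^T$$
to $A(t)$. The Schur complement formula then gives $u^T(I+A(t))^{-1}u=1$, as required. The added term is divisible by $t_1^2$, so it does not affect $\partial$.

Write $A(t)=\Gamma^{1/2}H\Gamma^{1/2}$. The matrix $H$ is supported on $J\times J$, where $J$ is the union of the supports of $\Omega\xi$, $\Omega\zeta$ and the vectors $\Theta e_{c_r}$. Apart from the index $0$, this set has at most $(k+1)d_0$ elements. The new precision matrix of $w_i$ is
$$\Omega-H+H\Gamma H-\cdots,$$
which differs from $\Omega$ only on $J\times J$. The new parameter therefore has sparsity at most $(k+2)d_0$. For real $|t_r|\le n^{-1/2}$ we have $\|H\|_F=O(n^{-1/2})$, so the submodel lies in the parameter set for large $n$.

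*Step 2: scores.* Let $\Lambda^{\mathbf c}(t)$ be the likelihood ratio of the submodel, and let $g^{\mathbf c}(t)$ be the target. Up to an additive constant, $g^{\mathbf c}(t)=u^T(I+A(t))^{-1}v$.

Differentiating a Gaussian density with respect to its covariance, in direction $A_r$, amounts to applying the operator $\frac12\nabla^TA_r\nabla$. It follows that
$$\partial\Lambda^{\mathbf c}=\ :\!\prod_r\tfrac12\operatorname{tr}(A_rW)\!:\,,\qquad\sum_{\mathbf c}\partial\Lambda^{\mathbf c}=S_j .$$
The Neumann series and Lemma 2(b) give
$$\sum_{\mathbf c}\partial g^{\mathbf c}=(-1)^j(\sigma^2+o(1))\,p^{j-1}.$$

*Step 3: derivatives of the bias.* The bias in the submodel is
$$F^{\mathbf c}(t)=\mathbb E_{\theta_0}\big[(T-g(\theta_0))\Lambda^{\mathbf c}(t)\big]-\big(g^{\mathbf c}(t)-g(\theta_0)\big).$$
By (5), $\|\Lambda^{\mathbf c}(t)\|=O(1)$ for complex $|t_r|\le2n^{-1/2}$. So $F^{\mathbf c}$ is holomorphic and $O(p^k)$ on this polydisc. Lemma 1 gives, uniformly in $\mathbf c$,
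$$|\partial F^{\mathbf c}|\lesssim(\sqrt nL)^j\big\{\operatorname{bias}(T)+p^k(np)^{-6k}\big\}=o(1).$$
Summing over the $p^{j-1}$ tuples,
$$\operatorname{cov}_{\theta_0}(T,S_j)=(-1)^j(\sigma^2+o(1))\,p^{j-1}.\tag{6}$$

*Step 4: conclusion.* Put $S=\sum_{j=1}^k(-1/n)^jS_j$. The $S_j$ are centred and orthogonal. By (6) and Lemma 2(a), both $\operatorname{cov}_{\theta_0}(T,S)$ and $\mathbb ES^2$ equal $(\sigma^2+o(1))V_k/n$. The Cauchy–Schwarz inequality completes the proof. $\square$

## 12. Proofs for Sections 7.2 and 7.3: the upper bounds

The choice of $n_1$ gives $\lambda\le L/\sqrt n$, $d\lambda\to0$ and $d\lambda^2=o(n^{-1/2})$. Let $\xi,\zeta$ be the vectors used in the estimator. Their $\ell_1$-norms are bounded. By (4), the estimation error in both models is $U_k(\xi,\zeta)-\xi^T\Omega\zeta$.

*Proof of Theorem 2.* *Step 1: the initial estimator.* Let $\mathcal T$ be the event that the true $\Omega$ satisfies (1). For large $C_0$ we have $P(\mathcal T^c)\le(np)^{-k-2}$.

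For the first constraint, this follows from Bernstein's inequality for sub-exponential variables. For the second, fix a set of at most $2m$ coordinates. With probability at least $1-2e^{-x}$, the sample covariance on this set has operator norm error
$$\lesssim\sqrt{(m+x)/n_1}+(m+x)/n_1$$
(Vershynin (2018), Section 4.7). Take $x$ to be a large multiple of $mL$, use $m\lambda^2\le d^2\lambda^2\to0$, and sum over the sets and over $m$.

Put $\Delta=\Omega-\tilde\Omega$. Each column $\Delta_j$ has $O(d)$ non-zero entries, and $\|\hat\Gamma\Delta_j\|_\infty\le2C_0\lambda$ on $\mathcal T$. Therefore
$$\|\Delta_j\|_2^2\lesssim\Delta_j^T\hat\Gamma\Delta_j+\|\hat\Gamma-\Gamma\|_\infty\|\Delta_j\|_1^2\lesssim\lambda\sqrt d\,\|\Delta_j\|_2+\lambda d\,\|\Delta_j\|_2^2 .$$
Since $d\lambda\to0$, we obtain on $\mathcal T$
$$\max_j\|\Delta_j\|_2\lesssim\sqrt d\,\lambda,\qquad\|\Delta\|\le|||\Delta|||_1\lesssim d\lambda.\tag{7}$$

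*Step 2: bias.* Condition on the first part of the sample. Each factor $I-\tilde\Omega w_iw_i^T$ has mean $\Delta\Gamma$, and $\tilde\Omega=(I-\Delta\Gamma)\Omega$. The expectation of (2) therefore telescopes. The conditional bias is $-\mathrm{Rem}$, where
$$\mathrm{Rem}=\xi^T(\Delta\Gamma)^{k+1}\Omega\zeta=\xi^T(\Delta\Gamma)^k\Delta\zeta.\tag{8}$$
On $\mathcal T$,
$$|\mathrm{Rem}|\lesssim\|\Delta\xi\|_2\,\|\Delta\|^{k-1}\,\|\Delta\zeta\|_2\lesssim d^k\lambda^{k+1}.$$
On $\mathcal T^c$ it is bounded by a constant. This proves the bias bound, and also shows that $\mathbb E\,\mathrm{Rem}^2=o(1/n)$.

*Step 3: variance.* Put $z_i=\Omega^{1/2}w_i$, $u=\Omega^{1/2}\xi$, $v=\Omega^{1/2}\zeta$ and $Q=\Gamma^{1/2}\tilde\Omega\Gamma^{1/2}$. The kernel of order $j$ in (2) is
$$u^T\prod_{r=1}^j\big\{(I-Q)-Q(z_{i_r}z_{i_r}^T-I)\big\}\,Qv .$$
Expand the product. Conditionally on the first part of the sample, $U_k$ is a constant plus a bounded number of statistics of the form in Lemma 2(c), based on $n-n_1\sim n$ observations. The conditional variance is thus always $O(V_k/n)$.

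On $\mathcal T$ we have $\|Q-I\|\lesssim d\lambda\to0$. The statistics are multilinear in the matrices $B_r$. Replacing $Q$ by $I$ therefore changes their sum by $o(\sqrt{V_k/n})$ in $L^2$. After this replacement, one statistic of each order $j=1,\dots,k$ remains, up to sign, with every $B_r=I$. These are orthogonal, so the conditional variance is $(\sigma^2+o(1))V_k/n$.

In the graphical model, $\sigma^2=\Theta_{aa}\Theta_{bb}+\Theta_{ab}^2$. In the linear model, $\sigma^2=\Theta_{11}+o(1)$ on $\mathcal T$, by (4) and (7). The conditional mean has variance at most $\mathbb E\,\mathrm{Rem}^2=o(1/n)$, and the result follows. $\square$

*Proof of Theorem 3(ii).* Only the bound on (8) changes. We work on $\mathcal T$ and put
$$\Phi=\tilde\Omega^{-1}-\Gamma=\tilde\Omega^{-1}\Delta\Gamma .$$
The $\ell_1$-bounds and (7) give $\|\Phi\|\le|||\Phi|||_1\lesssim d\lambda$. Hence $\|\Phi\|_{(m)}\lesssim\lambda\sqrt m$ for $m>d^2$. The same bound holds for $m\le d^2$ by (1).

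Sort the entries of a vector $x$ by absolute value and cut them into blocks of length $m$. This writes $x$ as a sum of $m$-sparse vectors whose $\ell_2$-norms add up to at most $\|x\|_2+\|x\|_1/\sqrt m$. Do this for $x$ and $y$, with $m$ the larger of $\|x\|_1^2/\|x\|_2^2$ and $\|y\|_1^2/\|y\|_2^2$, rounded up. We obtain
$$|x^T\Phi y|\lesssim\lambda\big(\|x\|_1\|y\|_2+\|x\|_2\|y\|_1\big).\tag{9}$$

Let $x_r=(\tilde\Omega\Phi)^r\tilde\Omega\xi$. We claim that
$$\|x_r\|_1\lesssim\lambda^rd^r,\qquad\|x_r\|_2\lesssim\lambda^rd^{\,r-1+2^{-r}}.\tag{10}$$
The first bound is immediate, and the second holds for $r=0$. For the induction step, apply (9) to $\Phi x_r$ and $x_r$, and absorb the term containing $\|\Phi x_r\|_2$. This gives
$$\|\Phi x_r\|_2^2\lesssim\lambda\|\Phi x_r\|_1\|x_r\|_2+\lambda^2\|x_r\|_1^2\lesssim\lambda^{2r+2}d^{\,2r+2^{-r}},$$
which proves (10) for $r+1$. The vectors $y_s=(\tilde\Omega\Phi)^s\Omega\zeta$ satisfy the same bounds.

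Since $\Delta\Gamma=\tilde\Omega\Phi$, we have $\mathrm{Rem}=x_r^T\Phi y_s$ with $r=\lceil k/2\rceil$ and $s=\lfloor k/2\rfloor$. By (9) and (10),
$$|\mathrm{Rem}|\lesssim\lambda^{k+1}d^{\,k-1+2^{-\lfloor k/2\rfloor}}=\lambda^{k+1}d^{\alpha_{k+1}}\le\tau_{k+1}L^{k+1}.\qquad\square$$

## 13. Proofs for Sections 7.3 and 7.4: lower bounds at the identity

In this section the base point is $\Omega=I$, so $z_i=w_i$. In the linear model put $(a,b)=(0,1)$. In both models the target is then $\pm\Omega_{ab}$, with $a\ne b$. We write $\Lambda$ for $\Lambda_{\Omega-I}$, regarded as a function of the parameter.

A *path* of length $r$ is a sequence $P=(a,c_1,\dots,c_{r-1},b)$ of distinct coordinates. Put
$$W_P=W_{ac_1}W_{c_1c_2}\cdots W_{c_{r-1}b},$$
and let $R_r$ be the average of $W_P$ over all paths of length $r$. In particular, $R_1=W_{ab}$.

**Lemma 3.** *There are numbers $x_2,\dots,x_k$ with $|x_r|\le2^k$ such that $Z=R_1+\sum_{r=2}^kx_rR_r$ satisfies $\mathbb EZ^2=(1+o(1))\,n/V_k$.*

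*Proof.* In $W_P$, two Gaussian factors can be correlated only if they share an interior coordinate. Pairing them deletes that coordinate from the path. Let $\bar S_j$ be the average of $:\!W_P\!:$ over paths of length $j$. Then
$$(-1)^{j-1}\bar S_j=\sum_{r=1}^j(-1)^{r-1}\binom{j-1}{r-1}R_r .$$

The variables $:\!W_P\!:$ and $:\!W_{P'}\!:$ are orthogonal unless the two paths use the same coordinates. In that case the count of row cycles in Lemma 2 shows that their inner product is $n^j1_{\{P=P'\}}+O(n^{j-1})$. Hence
$$\mathbb E\bar S_j^2=(1+o(1))\,n/\gamma^{j-1}.$$
The $\bar S_j$ are orthogonal, so we may take $Z=V_k^{-1}\sum_{j=1}^k\gamma^{j-1}(-1)^{j-1}\bar S_j$. $\square$

Next we obtain $R_r$ from a mixture of sparse models. Each model in the mixture contains many paths, while the mixture has a likelihood ratio bounded in $L^2$.

**Lemma 4.** *Assume (A2) and (A3), and let $r\le k$. There is a random matrix $H(t)=\sum_{i=1}^rt_iH_i$, with finitely many outcomes and zero diagonal, that has the following properties for large $n$. Let $F_r(t)$ be the average of $\Lambda_{H(t)}$ over $H$.*

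*(a) For real $|t_i|\le n^{-1/2}$, the precision matrix $I+H(t)$ corresponds to a point of $\mathcal B_1(d,K)$, respectively $\mathcal G_1(d,K)$. The entry $H_{ab}(t)$ equals $t_1$ if $r=1$ and zero otherwise.*

*(b) $\partial F_r=(-1)^r\kappa_rR_r$, where $\kappa_r\asymp d^{\alpha_r}$.*

*(c) $\|F_r(t)\|=O(1)$ for complex $|t_i|\le2n^{-1/2}$.*

*Proof.* *Construction.* Let $D$ be the largest power of $2^{2^k}$ with $3D+1\le d$, allowing $D=1$. Then $D\asymp d$. Put
$$m_i=D^{\,2-2^{1-\min(i,r-i)}}\quad(0\le i\le r),\qquad q_i=\sqrt{\min(m_{i-1},m_i)}\quad(1\le i\le r).$$
These are powers of two, and $m_0=m_r=1$. By (A3), $m=\max_im_i$ satisfies $m^2\le\min(n,p)$.

Layer $0$ is $\{a\}$ and layer $r$ is $\{b\}$. If $r\ge2$, choose uniformly $r-1$ disjoint *pools* of $\lfloor(p-2)/(r-1)\rfloor$ other coordinates. Layer $i$ is a uniformly chosen subset of pool $i$ of size $m_i$.

To connect layers $i-1$ and $i$, split both into groups of size $q_i$. Between each group of the first and each group of the second, place an independent uniform perfect matching. Give every interior vertex an independent uniform sign, and give $a$ and $b$ the sign $+1$. Let $H_i$ be the adjacency matrix of the edges between layers $i-1$ and $i$, each edge weighted by the product of the signs of its ends.

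*(a)* The graph of $H_i$ is biregular, with degrees $m_i/q_i$ and $m_{i-1}/q_i$. If adjacent layers have sizes $m'<m''$, then $m''=D\sqrt{m'}$. All sizes are at most $D^2$. Both degrees are therefore at most $D$, and the unsigned adjacency matrix has norm
$$\sqrt{m_{i-1}m_i}/q_i\le\sqrt m .$$
Each column of $I+H(t)$ has at most $2D+1$ non-zero entries, and $|||H(t)|||_1\to0$. In the linear model, $\Omega_{00}=1$, $\|\beta\|_0\le D$, and the columns of $\Theta$ have at most $3D+1$ non-zero entries. This proves (a).

*(b)* Changing the signs of all coordinates in layers $i,\dots,r$ replaces $t_i$ by $-t_i$. So $\det(I+H(t))$ is even in each $t_i$, and
$$\partial\Lambda_{H(\cdot)}=(-1)^r\prod_{i=1}^r\tfrac12\operatorname{tr}(H_iW).\tag{11}$$
Expanding the product selects one edge from each $H_i$. After averaging over the signs, only selections that form a path from $a$ to $b$ remain.

All paths are equally likely to occur in the graph, and their number is always $\kappa_r=\prod_{i=1}^rm_i/q_i$. This equals $m_1\cdots m_s$ if $r=2s$, and $m_1\cdots m_s\sqrt{m_s}$ if $r=2s+1$. In both cases $\kappa_r=D^{\alpha_r}$.

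*(c)* By convexity it suffices to bound the norm with the pools held fixed. Take two independent copies of the rest of the construction, and write $B=H(t)$ and $B'=H'(\bar t)$. Their norms are $O(\sqrt{m/n})=o(1)$. Let $o_i$ be the number of vertices that the copies share in layer $i$. Let $o_+=\sum_{i=0}^ro_i$, and let $s_+$ be the number of shared edges.

The exponent in (5) is
$$\frac n2\sum_{l\ge2}\frac{(-1)^l}l\big\{\operatorname{tr}(B+B')^l-\operatorname{tr}B^l-\operatorname{tr}B'^{\,l}\big\}.$$
The term $l=2$ has modulus at most $4s_+$. The odd terms vanish, because the union of the two graphs is bipartite.

For $l\ge4$, the expression in braces is a sum over closed walks that use edges of both copies. Such a walk visits a shared vertex at one of its $l$ positions. The sum of the two unsigned adjacency matrices has norm $O(\sqrt m)$. The expression in braces is therefore at most $l\,o_+(Cm/n)^{l/2}$ in modulus. Summing over $l$ and using $m^2\le n$, we find
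$$|\mathbb E\Lambda_B\Lambda_{B'}|\le\exp(4s_++Co_+).$$

Now condition on the layers. A prescribed set of $l$ edges between layers $i-1$ and $i$ belongs to one copy with probability at most $(e/q_i)^l$, because $q(q-1)\cdots(q-l+1)\ge(q/e)^l$ for $l\le q$. Expand $e^{4s_+}=(1+(e^4-1))^{s_+}$ as a sum over sets of shared edges. Its conditional mean is at most
$$\prod_{i=1}^r\Big(1+\frac{e^6}{q_i^2}\Big)^{o_{i-1}o_i}\le\exp(2e^6o_+).$$
Here we used $o_{i-1}o_i/q_i^2\le o_{i-1}+o_i$.

It remains to average $\exp(C'o_+)$ over the layers. We have $o_0=o_r=1$. The other $o_i$ are independent hypergeometric variables with means $O(m^2/p)=O(1)$. Their exponential moments are bounded by those of the corresponding binomial variables, and hence by constants. $\square$

**Lemma 5.** *Assume (A2) and (A3). There is a finitely supported signed measure $\nu=\nu_1+\nu'$ on $\mathcal B_1(d,K)$, respectively $\mathcal G_1(d,K)$, such that*
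$$\|\nu_1\|+\|\nu'\|\lesssim\frac{L^k}{\tau_k},\qquad\int\Omega_{ab}\,d\nu=-1,\qquad\Big\|\int\Lambda\,d\nu\Big\|^2=(1+o(1))\frac n{V_k}.\tag{12}$$
*Both parts have total mass zero. On their supports, $\Omega$ has unit diagonal and $|\Omega_{ab}|\le n^{-1/2}$. On the support of $\nu'$, $\Omega_{ab}=0$. The last relation in (12) also holds for $W_{ab}+\int\Lambda\,d\nu'$.*

*Proof.* Take $\mu$ from Lemma 1 with all $h_i=n^{-1/2}$. Let $\nu_r$ be $(-1)^r/\kappa_r$ times the image of $\mu\otimes\operatorname{law}(H)$ under $(t,H)\mapsto I+H(t)$. By Lemmas 1 and 4,
$$\|\nu_r\|\lesssim L^r/\tau_r\lesssim L^k/\tau_k,\qquad\Big\|\int\Lambda\,d\nu_r-R_r\Big\|=o(p^{-k})=o\big(\sqrt{n/V_k}\big).$$
Since $\mu$ is exact on polynomials, each $\nu_r$ has mass zero and $\int\Omega_{ab}\,d\nu_1=-1$. Put $\nu'=\sum_{r=2}^kx_r\nu_r$ and apply Lemma 3. $\square$

*Proof of Theorem 3(i).* We may assume that $T$ has finite variance at the base point. The variable $\int\Lambda\,d\nu$ is centred, so
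$$1=\Big|\int g\,d\nu\Big|\le\sqrt{\operatorname{var}(T)}\ \Big\|\int\Lambda\,d\nu\Big\|+\|\nu\|\operatorname{bias}(T).\tag{13}$$
The last term tends to zero, and (12) gives the claim. $\square$

*Proof of Theorem 4.* Fix any $k$. We construct the measures $\nu_r$ on $\mathcal D(K)$, with $\|\nu_r\|\lesssim nL^k$. Then (13) gives $n\operatorname{var}(T)\ge(1-o(1))V_k$. Letting $n\to\infty$ and then $k\to\infty$ proves the theorem.

For $r=1,2$, use the construction above with $D=1$. For $r\ge3$, choose pools as before and define orthonormal vectors $u_0,\dots,u_r$ as follows. Put $u_0=e_0$ and $u_r=e_1$. Let $u_1=\pm e_c$, with a uniform sign and $c$ uniform in the first pool. For $2\le i\le r-1$, let $u_i$ be supported on pool $i$, with entries of equal modulus and independent uniform signs. Set
$$H(t)=\sum_{i=1}^rt_i[u_{i-1},u_i],$$
and use the radii
$$h_1=n^{-1/2},\qquad h_2=h_r=n^{-1/4},\qquad h_i=\varepsilon\quad(2<i<r),$$
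where $\varepsilon$ is a small constant.

For real $|t_i|\le h_i$, the parameter lies in $\mathcal D(K)$ and has $\beta_1=0$. Formula (11) still holds, and averaging it gives $\partial F_r=(-1)^rR_r$. Since $\prod_ih_i\asymp1/n$, Lemma 1 yields the required $\nu_r$, provided that $\|F_r(t)\|=O(1)$ for complex $|t_i|\le2h_i$.

To check this, fix the pools and take two independent copies. Write $H(t)=UJU^T$, where $U=(u_0,\dots,u_r)$ and $J$ is tridiagonal. Put $G=(I+J)^{-1}-I$. The matrix $\rho=U^TU'$ is diagonal, with entries $\rho_i=u_i^Tu_i'$. The identity $I+B+B'=(I+B)(I+B')-BB'$ turns (5) into
$$|\mathbb E\Lambda_{H(t)}\Lambda_{H'(\bar t)}|=|\det(I-G\rho\bar G\rho)|^{-n/2}\le\exp\Big(n\sum_{i,l}|G_{il}|^2|\rho_i||\rho_l|\Big).$$
For the inequality, expand the logarithm of the determinant in powers of the matrix $|\rho|^{1/2}G|\rho|^{1/2}$, whose operator norm is at most $1/2$.

Now $G=-J+J(I+J)^{-1}J$. The columns of $J$ with index in $\{0,1,r\}$ have norm $O(n^{-1/4})$. It follows that $G_{il}$ is $O(n^{-1/2})$, $O(n^{-1/4})$ or $O(\varepsilon)$, according as both, one or neither of $i,l$ belong to $\{0,1,r\}$. The exponent is thus at most
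$$C\Big(1+\sum_{i=2}^{r-1}\big(\sqrt n\,|\rho_i|+\varepsilon^2n\rho_i^2\big)\Big).$$
These $\rho_i$ are independent, and each is an average of $\asymp n$ independent signs. For small $\varepsilon$, Hoeffding's inequality shows that the exponential has bounded mean. $\square$

## 14. Proofs for Section 7.5: bounds without unbiasedness

*Proof of Theorem 5.* By Theorem 3(ii), the average of the estimators $\hat b^{(k)}$ has variance $(1+o(1))\bar\Theta_{11}r_n^2$ and bias $o(r_n)$. This gives the upper bounds.

For the lower bounds we use the van Trees inequality (Gill and Levit (1995)). In a smooth family indexed by $t\in[-t_n,t_n]$, with Fisher information at most $\mathcal I$, a rescaled $\cos^2$ prior gives a Bayes quadratic risk for $t$ of at least $1/(\mathcal I+\pi^2/t_n^2)$.

Let $A\asymp L^k/\tau_k$ be an upper bound for $\|\nu_1\|+\|\nu'\|$ in Lemma 5. Fix $\eta\in(0,1)$ and put $t_n=\eta/(2A)$. By assumption, $t_n^{-2}=o(r_n^{-2})$. Let $\delta$ be the point mass at $(0,I)$. For a signed measure $\tilde\nu$ of mass zero and norm at most $A$, define for $|t|\le t_n$ the probability measures
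$$\varrho_t=\Big(1-\frac{\|\tilde\nu\|}A\Big)\delta+\frac{|\tilde\nu|}A+\frac{t\tilde\nu}\eta,\qquad\mathsf P_t=(1-\eta)\delta+\eta\varrho_t .$$
All parameters used below have $\Theta_{11}\le1$. It therefore suffices to bound the unnormalized risk.

*The average coefficient.* Take $\tilde\nu=\nu$, and draw the parameters of the studies independently from $\mathsf P_t$. The likelihood ratio of one study is at least $1-\eta$, and its derivative in $t$ is $\int\Lambda\,d\nu$. By (12), the total Fisher information is at most $(1+o(1))r_n^{-2}/(1-\eta)$.

Since $\beta_1=-\Omega_{01}$, the mean of $\beta_1$ under $\mathsf P_t$ is $t$ plus a known constant. The variance of $\bar\beta_1$ given $t$ is at most $\eta/(Mn)\le\eta r_n^2$. By the van Trees and triangle inequalities, the root mean squared error of any estimator of $\bar\beta_1$ is at least
$$\big(\sqrt{1-\eta}-\sqrt\eta-o(1)\big)\,r_n .$$
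Now let $\eta\downarrow0$.

*A common coefficient.* Take $\tilde\nu=(1-\eta)\nu'$, so that $\beta_1=0$ on the support of $\mathsf P_t$. Draw the parameters independently from $\mathsf P_t$, and then set $\beta_1=t$ in every study. For large $n$, these parameters remain in $\mathcal B_1(d,K)$.

Let $p_\theta$ be the density of one study, let $\dot p_\theta$ be its derivative in $\beta_1$, and write $p_0=p_{(0,I)}$. After the measure-preserving substitution $Y\mapsto Y-tXe_1$, the marginal density of a study and its derivative in $t$ become
$$(1-\eta)p_0+\eta\int p_\theta\,d\varrho_t,\qquad(1-\eta)p_0\Big(W_{01}+\int\Lambda\,d\nu'\Big)+\eta\int\dot p_\theta\,d\varrho_t .$$
The map $(x,y)\mapsto x^2/y$ is convex, and $\int\dot p_\theta^2/p_\theta\le Kn$. By Lemma 5, the Fisher information of one study is therefore at most
$$(1+o(1))\,n/V_k+\eta Kn .$$
When $p=O(n)$, the factor $V_k$ is bounded. Applying the van Trees inequality and letting $\eta\downarrow0$ completes the proof. $\square$

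## References

Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. *Ann. Statist.* **42**.

Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20**.

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* **46**.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* **28**.

Ben-Haim, Z. and Eldar, Y. C. (2010). The Cramér–Rao bound for estimating a sparse parameter vector. *IEEE Trans. Signal Process.* **58**.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8**.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**.

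Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.

Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* **46**. arXiv:1601.00815.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**.

Jung, A., Schmutzhard, S., Hlawatsch, F., Ben-Haim, Z. and Eldar, Y. C. (2014). Minimum variance estimation of a sparse vector within the linear Gaussian model: an RKHS approach. *IEEE Trans. Inform. Theory* **60**.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

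Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* **18**.

Li, H., Lindsay, B. G. and Waterman, R. P. (2003). Efficiency of projected score methods in rectangular array asymptotics. *J. R. Stat. Soc. Ser. B* **65**.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**.

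van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* **13**.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42**.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B* **76**.
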